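# From Random Orderings to Martingales: Exact Rates for Continual Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear model that is fitted to one task after another, where all tasks share an exact solution. Evron et al. (2026) bounded its loss after $k$ randomly ordered tasks by $O(k^{-1/4})$. Their last-iterate argument asks only that the conditional distribution of the next task be a martingale. For i.i.d. tasks, the rate has since been improved to $O(1/k)$. We determine how far it can be improved under the martingale hypothesis. In unrestricted dimension, the worst-case normalized loss on the next task is *exactly*

$$\prod_{j=1}^k\frac{(2j)^{4j}}{(2j-1)^{2j-1}(2j+1)^{2j+1}}=\Theta(1/\sqrt k).$$

In every fixed dimension $d\ge2$, it is $\Theta((\log k)^{d-1}/k)$, so each additional dimension costs one logarithm. The exponent moves from $1$ to $1/2$ on the scale $d\asymp\log k$. In particular, $O_\varepsilon(\log k)$ tasks suffice to force a loss of $k^{-1/2-\varepsilon}$ on tasks that were already learned. Finally, we find the optimal rate of least squares SGD at every step size, and show that the exact formula also governs projections onto convex sets and continual linear classification.

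## 1 Introduction

A continual learner receives its data as a sequence of tasks and trains only on the current one. Each new fit may undo earlier fits, a phenomenon known as *forgetting*. How much is undone depends on the order of the tasks. Even in realizable linear regression, an adversarial order can keep the loss bounded away from zero, while a random order drives it to zero (Evron et al., 2022).

Evron et al. (2026) obtained the first dimension-free rate for random orderings, $O(k^{-1/4})$, by viewing each task as one step of stochastic gradient descent (SGD). Attia et al. (2025) improved it to $O(k^{-1/2})$. For i.i.d. tasks, Dereziński and Dong (2026b) and Schliserman and Koren (2026) then reached the optimal $O(1/k)$.

Our starting point is the hypothesis of the main lemma of Evron et al. (2026, Section 5), which compares the last loss with the average loss. To cover sampling with and without replacement at once, the lemma assumes only that, *given the past, all future tasks have the same distribution*. The task distribution may drift, and may react to earlier tasks, but it has no predictable trend. We call such orderings *martingale orderings*. The proofs of the $1/k$ rate use more than this, which leaves a question: *What is the true rate under martingale orderings, and how does it depend on the dimension?*

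**Summary of Contributions.**

- We compute the worst-case loss exactly for every $k$. It has order $1/\sqrt k$, already for rank-one tasks, and is the same for regression, classification and general convex sets.
- We prove matching bounds of order $(\log k)^{d-1}/k$ in fixed dimension, and locate the transition to polynomially slower rates at $d\asymp\log k$. Thus the parameter-dependent $1/k$ rates of Evron et al. (2026) fail under the hypothesis of their universal rate.
- For SGD with step size $\eta$ on $\beta$-smooth least squares, we show that the exponent $\eta\beta(1-\eta\beta/4)$ in their lemma can be lowered to $\eta\beta/2$, and no further.

## 2 Main Setting: Continual Linear Regression under Martingale Orderings

**Notation.** Norms are Euclidean or spectral, and $X^+$ is the pseudo-inverse. We write $[T]=\{1,\dots,T\}$. Unless stated otherwise, $k\ge1$ and $n=k+1$.

There are finitely many tasks $(X_m,y_m)$, $m\in[T]$, with $d$ features. We assume *joint realizability*: some $w_\star$ satisfies $X_mw_\star=y_m$ for all $m$. An ordering is a random sequence $\tau(1),\dots,\tau(n)\in[T]$.

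Starting from $w_0=0$, the learner runs gradient descent to convergence on each task. This is the block Kaczmarz method (Evron et al., 2022). The error $x_t=w_t-w_\star$ follows

$$x_t=(I-\Pi_t)x_{t-1},\qquad \Pi_t=X_{\tau(t)}^+X_{\tau(t)}.$$

**Definition 1 (Martingale Ordering).** An ordering is a martingale ordering if, for all $0\le s<t\le n$ and $m\in[T]$, the probability

$$\mu_s(m)=\Pr\big(\tau(t)=m\mid\tau(1),\dots,\tau(s)\big)$$

does not depend on $t$. Equivalently, the next-task distributions $\mu_0,\dots,\mu_k$ form a martingale.

This is precisely the condition used by Evron et al. (2026). Sampling with replacement, random shuffles and Pólya urns all satisfy it. In probability theory, such sequences are called *conditionally identically distributed* (Berti et al., 2004).

**Definition 2 (Loss).** The loss after $k$ tasks is

$$\ell(k)=\mathbb E\|X_{\tau(k+1)}w_k-y_{\tau(k+1)}\|^2=\mathbb E\sum_{m=1}^T\mu_k(m)\|X_mw_k-y_m\|^2 .$$

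Let $W(k,d)$ be its supremum over martingale orderings and task collections in $\mathbb R^d$ with $\|w_\star\|\le1$ and $\max_m\|X_m\|\le1$.

**Remark (Loss vs. Forgetting).** Up to a factor $1/2$, $\ell(k)$ is the quantity bounded in the lemma of Evron et al. (2026). For uniform i.i.d. orderings, it is likewise their expected training loss. Unseen tasks contribute at most $T/n$ to it (Lemma B.2). Any excess over $T/n$ is therefore loss on tasks that were once fitted exactly. Section 7 treats the uniform average over all past tasks.

## 3 Reductions: From Prescribed Trajectories to Martingale Orderings

A lower bound must arrange for a bad task at time $n$, although that task must have been equally likely at earlier times. We give two ways to do this.

Both use tasks with a single row. We fix a unit vector $x_0$, set $w_\star=-x_0$, and identify a unit vector $a$ with the task $(a^\top,\langle a,w_\star\rangle)$. The zero row is the *empty task*, denoted $0$. It can be replaced by a unit row at the cost of one extra dimension. Both reductions are proved in Appendix B.

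### 3.1 Hiding a Trajectory in a Random Frame

Take an orthonormal frame $u_0=x_0,u_1,\dots,u_n$ and a *profile* $0<q_1\le\dots\le q_n\le1$. Define

$$h_1=\sqrt{q_1}\,u_0,\qquad h_{t+1}=h_t-\sqrt{q_{t+1}-q_t}\,u_t,\qquad a_t=h_t+\sqrt{1-q_t}\,u_t. \tag{1}$$

When the frame is random, each row is a mean $h_t$ plus fresh noise. The mean then moves slightly *against* that noise.

**Reduction 1 (Profile ⇒ Martingale Ordering).** *Fix a profile and $\eta\in(0,2)$, and set*

$$r_1=\sqrt{q_1},\qquad r_{t+1}=r_t\Big(1-\eta q_t+\eta\sqrt{(1-q_t)(q_{t+1}-q_t)}\Big). \tag{2}$$

*For every $\varepsilon>0$, there is a martingale ordering $a_1,\dots,a_n$ of finitely many unit rows in $\mathbb R^{n+1}$ such that the iterates $x_t=x_{t-1}-\eta\langle a_t,x_{t-1}\rangle a_t$ satisfy $\mathbb E\langle a_n,x_{n-1}\rangle^2\ge r_n^2-\varepsilon$. If $q_n=1$, dimension $n$ suffices.*

### 3.2 Padding with Solved Tasks

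Learning a task that is already solved does not move the iterate. Such tasks can therefore be inserted freely to restore the martingale property.

**Reduction 2 (Sparse Schedule ⇒ Martingale Ordering).** *Let $\xi_1,\dots,\xi_n$ be a random sequence from a finite collection containing the empty task. Suppose that, for every $t$, every history $\xi_{<t}$ and every $m\ne0$,*

$$\Pr(\xi_t=m\mid\xi_{<t})\le\Pr(\xi_n=m\mid\xi_{<t}),$$

*with equality unless the iterate produced by $\xi_{<t}$ solves task $m$. Then some martingale ordering $\tau$ produces the same iterates as $\xi$ and has $\tau(n)=\xi_n$.*

## 4 Rates for Martingale-Order Continual Linear Regression and Kaczmarz

Table 1 compares the results of this section with earlier bounds.

**Table 1: Normalized Loss Rates.** Constants are omitted, and $\bar r$ is the average task rank.

| Reference | Ordering | Bound | Rate |
|---|---|---|---|
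| Evron et al. (2026) | i.i.d. | Upper | $\min(\sqrt{d-\bar r},\sqrt{T\bar r})/k$ |
| Attia et al. (2025) | i.i.d. or shuffled | Upper | $k^{-1/2}$ |
| Dereziński and Dong (2026b) | i.i.d. | Upper | $1/k$ |
| Evron et al. (2022) | i.i.d. | Lower | $1/k$ |
| Evron et al. (2026) | Martingale | Upper | $k^{-1/4}$ |
| **Theorem 1** | Martingale, fixed $d$ | Both | $(\log k)^{d-1}/k$ |
| **Theorem 2** | Martingale | Exact | $k^{-1/2}$ |
| **Theorem 3** | Martingale, $d,T=O_\varepsilon(\log k)$ | Lower | $k^{-1/2-\varepsilon}$ |

### 4.1 A Dimension-Dependent $\Theta((\log k)^{d-1}/k)$ Rate

The $1/k$ rate fails already in the plane.

**Theorem 1 (Dimension-Dependent Rate).** *If $2\le d\le1+\ln(k+1)$, then*

$$\frac1{k+1}\left(\frac{\ln(k+1)}{8(d-1)}\right)^{d-1}\le W(k,d)\le\frac2{k+1}\left(\frac{120\ln(k+1)}{d-1}\right)^{d-1}.$$

*The lower bound uses $d+1$ tasks of rank at most one. The upper bound allows any number of tasks of any rank.*

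**Proof Idea.** In the lower bound, task $i<d$ averages coordinates $i$ and $i+1$ of the error, and task $d$ reads the last coordinate. Each task is scheduled at a uniformly random time after its predecessor. These times accumulate near the horizon, and each contributes a harmonic sum.

For the upper bound, we write the current error as a bounded combination of at most $d$ orthogonal vectors recorded at earlier times. The martingale property freezes the expected loss of a vector when it is recorded. With randomized recording times, each vector costs at most $O(\log k)$ times as much as the preceding ones. The proof is in Appendix C.

### 4.2 An Exact Universal Rate

**Theorem 2 (Exact Worst-Case Loss).** *For every $k\ge1$ and every $d$,*

$$W(k,d)\le V_k:=\prod_{j=1}^k\frac{(2j)^{4j}}{(2j-1)^{2j-1}(2j+1)^{2j+1}}.$$

*Equality holds for $d\ge k+1$, even if all tasks have rank one. Moreover,*

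$$\frac{16}{27\sqrt k}\le V_k\le\frac{3}{4\sqrt k}.$$

**Proof Idea.** With $j$ steps left, we move the mean in (1) by about $1/(2j)$. Consecutive rows then have inner product about $-1/(4j)$, so fitting one row increases the residual of the next. The squared residual grows from order $1/k$ to order $1/\sqrt k$. For the upper bound, we use the moving comparator of Zamani and Glineur (2023), with weights taken from this construction. The proof is in Appendix D.

### 4.3 Few Tasks in Logarithmic Dimension

Nearly the same slowdown is possible with very few tasks and features.

**Theorem 3 (Slow Rate on Learned Tasks).** *For every $\varepsilon>0$, there is $C_\varepsilon$ such that the following holds for all sufficiently large $k$. Some normalized collection of tasks of rank at most one, with $d,T\le C_\varepsilon\ln k$, has a martingale ordering with*

$$\mathbb E\Big[\|X_{\tau(k+1)}w_k-y_{\tau(k+1)}\|^2\,\mathbf 1\big\{\tau(k+1)\in\{\tau(1),\dots,\tau(k)\}\big\}\Big]\ge k^{-1/2-\varepsilon}.$$

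*For any sequence $d_k\ge2$, we have $W(k,d_k)=k^{-1+o(1)}$ if and only if $d_k=o(\log k)$. If $d_k/\log k\to\infty$, then $W(k,d_k)=k^{-1/2+o(1)}$.*

The proof, in Appendix E, replaces each averaging task of Theorem 1 by a constant-length copy of (1).

## 5 Last-Iterate SGD Bounds for Linear Regression

We now turn to general step sizes.

**Setup 1.** The tasks are jointly realizable and $\|X_m\|^2\le\beta$. For $0<\eta<2/\beta$, an initialization $w_0\neq w_\star$ and a martingale ordering $\tau$, let

$$w_t=w_{t-1}-\eta X_{\tau(t)}^\top(X_{\tau(t)}w_{t-1}-y_{\tau(t)}).$$

Write $\ell_\eta(s)=\mathbb E\|X_{\tau(s+1)}w_s-y_{\tau(s+1)}\|^2$ for $0\le s\le k$.

**Theorem 4 (Optimal Rate at Every Step Size).** *Taking the supremum over all instances of Setup 1,*

$$\frac1{64\,(1+\eta\beta k)^{1-\eta\beta/2}}\le\sup\frac{\ell_\eta(k)}{\beta\|w_0-w_\star\|^2}\le\frac4{(1+\eta\beta k)^{1-\eta\beta/2}}.$$

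*Every instance also satisfies*

$$\ell_\eta(k)\le\frac{16}{2-\eta\beta}\,(1+\eta\beta k)^{\eta\beta/2}\min_{s\le k}\ell_\eta(s). \tag{3}$$

*For each fixed $\eta\beta$, the exponent in (3) cannot be lowered, even if the minimum is replaced by the average.*

Evron et al. (2026) bound the ratio of the last loss to the average loss by $(ek)^{\eta\beta(1-\eta\beta/4)}$. Inequality (3) gives the optimal exponent for that lemma. The theorem also separates martingale from i.i.d. sampling at every fixed step size, since the i.i.d. rate is always $O(1/k)$ (Schliserman and Koren, 2026). The proof is in Appendix F.

## 6 Extensions: Convex Sets and Continual Linear Classification

Evron et al. (2023) showed that weakly regularized continual classification follows, in direction, the sequence of projections onto the margin sets

$$C_m=\{w: y\langle w,x\rangle\ge1\text{ for all examples }(x,y)\text{ of task }m\}.$$

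If the examples have norm at most $R$, each squared hinge loss in task $m$ is at most $R^2\operatorname{dist}^2(w,C_m)$. Equality holds for a single example of norm $R$.

**Theorem 5 (Exact Rate for Projections onto Convex Sets).** *Let $C_1,\dots,C_T$ be closed convex sets containing $w_\star$, and let $w_t$ be the projection of $w_{t-1}$ onto $C_{\tau(t)}$. Under every martingale ordering,*

$$\mathbb E\operatorname{dist}^2(w_k,C_{\tau(k+1)})\le V_k\|w_0-w_\star\|^2 .$$

*The constant $V_k$ cannot be lowered, even when $w_0=0$ and the sets are margin sets of single examples of equal norm.*

The proof is in Appendix D.

## 7 Discussion

**What the $1/k$ Rate Needs.** The optimal i.i.d. analyses delete updates from the sequence, and use that the remainder is distributed like a shorter run. Theorem 2 shows that some assumption beyond Definition 1 is necessary. No argument from that definition alone can improve on $V_k$. Our lower bounds make no claim about i.i.d. orderings or uniform shuffles.

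**Average Forgetting.** Evron et al. (2026) pass from the loss to the average over all past tasks by using exchangeability. That step has no counterpart for martingale orderings, as Appendix G shows.

**Proposition 6 (Average Forgetting Can Be Catastrophic).** *For every $k$, there is a martingale ordering of three unit rows in $\mathbb R^3$, with $\|w_\star\|=1$, such that*

$$\mathbb E\,\frac1k\sum_{t=1}^k\|X_{\tau(t)}w_k-y_{\tau(t)}\|^2\ge\frac{k-1}{32(k+1)}.$$

Martingale orderings thus protect past tasks only in proportion to their probability of returning.

**Future Work.** We do not know the exact exponent when $d\sim\delta\ln k$ for a constant $\delta$. The fixed-dimension rate for general convex sets is also open, since the upper bound in Theorem 1 uses linearity.

## References

- A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.
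- B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
- P. Berti, L. Pratelli, P. Rigo. Limit theorems for a class of identically distributed random variables. *Annals of Probability* 32, 2004.
- M. Dereziński, X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026a.
- M. Dereziński, X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026b.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
- I. Evron et al. Continual learning in linear classification on separable data. ICML, 2023.
- I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry, N. Srebro. From continual learning to SGD and back: better rates for continual linear models. ALT, 2026. arXiv:2504.04579.
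- S. Fortini, S. Petrone. Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126, 2024.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
- O. Kallenberg. Spreading and predictable sampling in exchangeable sequences and processes. *Annals of Probability* 16, 1988.
- M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.
- M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

## Appendix A. Related Work

**Last-Iterate Upper Bounds.** The lemma of Evron et al. (2026) adapts the suffix averaging of Shamir and Zhang (2013). Attia et al. (2025) used the comparator of Zamani and Glineur (2023) to obtain the exponent $1-\eta\beta/2$ for smooth convex losses, with and without replacement. That exponent, and the method behind our dimension-free upper bounds, come from these works. Our additions are the matching lower bounds, the exact value $V_k$, constants uniform in the step size, and the dependence on dimension.

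Dereziński and Dong (2026a) prove an $O(k^{-0.751})$ rate for *independent* positive semidefinite contractions with a common mean. Theorem 2 shows that their rate does not extend to martingale orderings.

**Conditionally Identically Distributed Sequences.** Definition 1 goes back to Kallenberg (1988) and Berti et al. (2004); see Fortini and Petrone (2024) for its use in Bayesian prediction. Berti et al. give a Gaussian example whose off-diagonal covariances depend only on the smaller index. The Gram matrix of (1) has the same form, and we choose its entries to amplify the residual.

**Other Ingredients.** Placing weights of order $1/(k-t)$ on fresh coordinates appears in the non-smooth lower bound of Harvey et al. (2019), where it yields a logarithmic factor. The bounded representation in Appendix C is in the spirit of barycentric spanners (Awerbuch and Kleinberg, 2004).

## Appendix B. Auxiliary Proofs

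**Lemma B.1 (Moving a Task Forward).** *Let $s<t\le n$. Let $Z$ be a function of $\tau(1),\dots,\tau(s)$ and of randomness independent of $\tau$. Then $\mathbb E\phi(Z,\tau(t))=\mathbb E\phi(Z,\tau(s+1))$ for every measurable $\phi\ge0$.*

*Proof.* Condition on the independent randomness and on $\tau(1),\dots,\tau(s)$, and apply Definition 1. ∎

**Lemma B.2 (Unseen Tasks).** *The probability that $\tau(n)$ has not appeared earlier is at most $T/n$. For normalized tasks, this event contributes at most $T/n$ to $\ell(k)$.*

*Proof.* Fix $m$. For every $t\le n$, Lemma B.1 gives

$$\Pr(m\text{ first appears at }n)\le\Pr\big(m\notin\{\tau(1),\dots,\tau(t-1)\},\ \tau(n)=m\big)=\Pr(m\text{ first appears at }t).$$

The right-hand sides sum to at most $1$ over $t$, so the left-hand side is at most $1/n$. Sum over $m$, and use $\|X_mx_k\|\le1$. ∎

### B.1 Random Frames

**Proof of Reduction 1.** Let $u_1,\dots,u_n$ be a Haar-random orthonormal frame of $u_0^\perp\subset\mathbb R^{n+1}$. If $q_n=1$, the vector $u_n$ is unused, and we work in $\mathbb R^n$ instead. Put $U_s=\operatorname{span}(u_0,\dots,u_s)$. In (1), $\|h_t\|^2=q_t$ and $\|a_t\|=1$. For $t>s$, the projection of $a_t$ onto $U_s$ is $h_{s+1}$.

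*Residuals.* By induction $x_{t-1}\in U_{t-1}$, so $\langle a_{t+1},x_{t-1}\rangle=\langle a_t,x_{t-1}\rangle$. Hence

$$\langle a_{t+1},x_t\rangle=\langle a_t,x_{t-1}\rangle\big(1-\eta\langle a_{t+1},a_t\rangle\big),\qquad \langle a_{t+1},a_t\rangle=q_t-\sqrt{(1-q_t)(q_{t+1}-q_t)}.$$

Therefore $\langle a_t,x_{t-1}\rangle=r_t$ for every frame.

*Martingale property.* Condition on $u_0,\dots,u_s$, which determine $a_1,\dots,a_s$. For $t>s$, the vector $a_t-h_{s+1}$ is a fixed linear combination of a Haar-random frame of $U_s^\perp$. It is thus uniform on the sphere of radius $\sqrt{1-q_{s+1}}$ in $U_s^\perp$. This law does not depend on $t$. By the tower property, $\psi(a_1),\dots,\psi(a_n)$ is a martingale ordering for every measurable map $\psi$ with finite range.

*Finitely many tasks.* All rows lie in the compact set $\{a:\|a\|=1,\ \langle a,u_0\rangle=\sqrt{q_1}\}$. Let $\psi$ round to a finite net of this set. The final residual is a uniformly continuous function of the rows, so a fine enough net changes its square by at most $\varepsilon$. ∎

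**Lemma B.3 (Harmonic Profile).** *Let $\epsilon\in[0,1/4]$ and $q_t=\epsilon+\frac{1-\epsilon}{4(n+1-t)}$. Then all $r_t$ are positive, and*

$$r_n^2\ge q_1(1-2\eta\epsilon)^{2(n-1)}\Big(\frac{n+1}2\Big)^{\eta/2}.$$

*Proof.* For $j=n+1-t\ge2$,

$$(1-q_t)(q_{t+1}-q_t)=(1-\epsilon)^2\frac{4j-1}{16j^2(j-1)}\ge\frac{(1-\epsilon)^2}{4j^2}.$$

The factor in (2) is therefore at least

$$1-\eta\epsilon+\frac{\eta(1-\epsilon)}{4j}\ge(1-2\eta\epsilon)\Big(1+\frac\eta{4j}\Big)\ge(1-2\eta\epsilon)\Big(1+\frac1j\Big)^{\eta/4}.$$

The last step is Bernoulli's inequality. Multiply over $j=2,\dots,n$ and square. ∎

### B.2 Padding and Chaining

**Proof of Reduction 2.** Given $\xi_{<t}$, let $\Delta(m)=\Pr(\xi_n=m\mid\xi_{<t})-\Pr(\xi_t=m\mid\xi_{<t})\ge0$ for $m\neq0$. These numbers sum to at most $\Pr(\xi_t=0\mid\xi_{<t})$.

If $\xi_t\ne0$, set $\tau(t)=\xi_t$. Otherwise, use an independent uniform variable to choose $\tau(t)=m$ with probability $\Delta(m)/\Pr(\xi_t=0\mid\xi_{<t})$, and $\tau(t)=0$ with the remaining probability. Every inserted task is already solved, so the iterates are unchanged. At $t=n$ we have $\Delta=0$, so $\tau(n)=\xi_n$.

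Let $\mathcal F_s$ be generated by $\xi_1,\dots,\xi_s$ and the first $s$ uniform variables. By construction, $\Pr(\tau(t)=m\mid\mathcal F_{t-1})=\Pr(\xi_n=m\mid\mathcal F_{t-1})$ for all $m$. For $s<t$, the tower property gives

$$\Pr(\tau(t)=m\mid\tau(1),\dots,\tau(s))=\Pr(\xi_n=m\mid\tau(1),\dots,\tau(s)),$$

which does not depend on $t$. ∎

We use padding to join short instances. A *block* of length $M$ and width $D$ is a martingale ordering $\bar a_1,\dots,\bar a_M$ of finitely many unit rows in $\mathbb R\times\mathbb R^D$. Let $\bar x_0=(1,0),\bar x_1,\dots,\bar x_M$ be its Kaczmarz errors. Its *loss* and *gain* are

$$\rho=\mathbb E\langle\bar a_M,\bar x_{M-1}\rangle^2,\qquad\gamma=\mathbb E\operatorname{dist}^2\big(\bar x_M,\operatorname{span}(\bar x_0,\dots,\bar x_{M-1})\big).$$

Since $\rho=\mathbb E\|\bar x_M-\bar x_{M-1}\|^2$, we have $\gamma\le\rho$.

We place $L$ stages in the time slots $[n]$ as follows. Set $s_0=n$. Stage $i$ occupies a uniformly random $M$-subset of the last $s_{i-1}$ slots, and $s_i$ is the number of slots after its final one. If $s_{i-1}<M$, scheduling stops. Let $P$ be the probability that all $L$ stages are placed and $s_L=0$.

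**Lemma B.4 (Chaining).** *Take $L$ blocks of length $M$, each using at most $K$ distinct rows. Suppose the first $L-1$ have width $M$ and gain $\gamma$, and the last has width $D$ and loss $\rho$. Then there is a normalized instance with a martingale ordering and*

$$d=1+(L-1)M+D,\qquad T\le1+LK^{M+1},\qquad \ell(k)\ge P\gamma^{L-1}\rho .$$

*Proof.* Draw the blocks and the schedule independently. For each of the first $L-1$ blocks, choose a unit vector $\bar v\perp\bar x_0,\dots,\bar x_{M-1}$ such that $\langle\bar x_M,\bar v\rangle^2$ is the squared distance in the definition of $\gamma$. This is possible in dimension $M+1$. We take $\bar v$ to be a fixed function of the block's rows. Note that $\bar v\in\{0\}\times\mathbb R^M$.

*Embedding.* Decompose $\mathbb R^d=\mathbb Rv_0\oplus B_1\oplus\dots\oplus B_L$ orthogonally, where $v_0=x_0$ and $\dim B_i$ is the width of block $i$. Embed block $i$ by the isometry $\iota_i$ that sends $(1,0)$ to $v_{i-1}$ and the other coordinate vectors to a fixed basis of $B_i$. Set $v_i=\iota_i(\bar v)\in B_i$.

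The vector $v_i$ depends only on block $i$, so it takes at most $K^M$ values. We label each task by its stage and its row, which gives the bound on $T$. Let $\xi$ play the embedded rows in their scheduled slots, and the empty task elsewhere.

*Loss.* When stage $i$ begins, the error is $x'+\alpha v_{i-1}$, where $x'\in\mathbb Rv_0\oplus B_1\oplus\dots\oplus B_{i-1}$ and $x'\perp v_{i-1}$. After $l$ rows of the stage, the error is

$$x'+\alpha\,\iota_i(\bar x_l). \tag{4}$$

The next stage therefore begins with coefficient $\alpha\langle\bar x_M,\bar v\rangle$. By independence, the expected squared residual at time $n$, given that stage $L$ ends there, is $\gamma^{L-1}\rho$.

*Padding.* We check the hypothesis of Reduction 2 for a history $\xi_{<t}$. If scheduling has stopped or finished, then $\xi_t=\xi_n=0$. Otherwise, let $i$ be the first unfinished stage, with $l<M$ rows played. Given the history, the schedule and the blocks remain independent. There are three cases.

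- A task of an earlier stage has probability zero in both slots $t$ and $n$.
- Slots $t$ and $n$ each belong to stage $i$ with probability $(M-l)/(n-t+1)$. All unplayed rows of block $i$ have the same conditional law. Hence each task of stage $i$ is equally likely in the two slots.
- A task of a later stage has probability zero in slot $t$. If it is possible in slot $n$, its row lies in $\mathbb Rv_i\oplus B_{i+1}\oplus\dots\oplus B_L$ for some completion of block $i$. This space is orthogonal to (4), because $l<M$. The task is thus already solved.

Reduction 2 completes the proof. ∎

## Appendix C. Proofs for Section 4.1: A Dimension-Dependent Rate

**Recall Theorem 1.** With $N=d-1$ and $1\le N\le\ln n$,

$$\frac1n\Big(\frac{\ln n}{8N}\Big)^N\le W(k,d)\le\frac2n\Big(\frac{120\ln n}{N}\Big)^N .$$

### C.1 Lower Bound

Apply Lemma B.4 with $M=K=1$ and $L=d$. Each of the first $N$ blocks is the single row $(1,-1)/\sqrt2$. It maps $(1,0)$ to $(1/2,1/2)$, so $\gamma=1/4$. The last block has width $0$ and row $1$, so $\rho=1$. The instance has dimension $d$ and $d+1$ tasks.

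Here $s_i$ is uniform on $\{0,\dots,s_{i-1}-1\}$, and so

$$P=\frac1n\sum_{k\ge s_1>\dots>s_N\ge1}\frac1{s_1\cdots s_N}\ge\frac1{n\,N!}\Big(\sum_{j=N}^k\frac1j\Big)^N .$$

For the inequality, sum over ordered tuples of distinct indices, one index at a time. At each step, the reciprocals of the unused indices sum to at least $\sum_{j=N}^k1/j$.

Since $N\le\ln n\le\sqrt n$, we have $\sum_{j=N}^k1/j\ge\ln(n/N)\ge\frac12\ln n$. Together with $N!\le N^N$, this gives $4^{-N}P\ge\frac1n\big(\frac{\ln n}{8N}\big)^N$. ∎

### C.2 Upper Bound

Since $\|X_m\|\le1$, it suffices to bound $\mathbb E\|\Pi_{k+1}x_k\|^2$. Times range over $\{0,\dots,k\}$.

For each level $i\in[d]$, draw $\theta_i$ uniformly from $[0,1)$. For each level $i$ and time $a$, draw $\sigma^i_a$ uniformly from $\{a,\dots,k\}$. These variables are independent of each other and of $\tau$. They are used only in the analysis.

**Step 1: Recording vectors.** Each level $i\le d+1$ has a family of disjoint time intervals, called *runs*. Each run carries a subspace $S$ of dimension $i-1$. Inside a run, let $g^i_t$ be the component of $x_t$ orthogonal to $S$. At all other times, including $-1$ and $k+1$, let $g_t^i=0$.

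Level $1$ has the single run $\{0,\dots,k\}$, with $S=\{0\}$. At each higher level, $g^i$ will vanish at the first time of every run.

Given level $i\le d$, we construct level $i+1$. Put $\chi_t=\lfloor\log_2\|g_t^i\|^2+\theta_i\rfloor$, with $\chi_t=-\infty$ if $g^i_t=0$. Call $t$ an *alarm* if $\chi_t>\chi_{t-1}$. A *segment* is a maximal interval that starts at an alarm, contains no other alarm, and on which $g^i\ne0$. The segments partition $\{t:g_t^i\neq0\}$, and each lies inside one run.

Consider a segment $[a,b]$ inside a run with subspace $S$, and let $\sigma=\sigma^i_a$. If $\sigma\le b$, we *record* $g^i_\sigma$ at time $\sigma$. We then make $[\sigma,b]$ a run of level $i+1$, with subspace $S\oplus\mathbb Rg^i_\sigma$, and set $z^i_t=g_\sigma^i$ on that run. Outside these runs, set $z^i_t=0$. The new subspace contains $x_\sigma$, so $g_\sigma^{i+1}=0$, as required.

The construction does not look at future tasks. Indeed, $t$ lies in a run of level $i+1$ exactly when $g^i_t\neq0$ and $\sigma_a^i\le t$, where $a$ is the last alarm up to time $t$. By induction, $g_t^i$ and the event of recording at time $t$ are determined by $\tau(1),\dots,\tau(t)$ and the auxiliary variables.

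**Step 2: Bounded coefficients.** Along a segment, $\chi_t$ does not increase. Hence $\|g^i_t\|^2\le2\|z_t^i\|^2$ on every run of level $i+1$. On such a run, $g_t^i-g_t^{i+1}$ is the projection of $g^i_t$ onto $z^i_t$. Therefore

$$g^i_t-g_t^{i+1}=c\,z_t^i\quad\text{for some scalar }c\text{ with }c^2\le2. \tag{5}$$

At $t=k$, identity (5) holds at every level. If $g^i_k\ne0$, then $k$ lies in a run of level $i+1$, because $\sigma_a^i\le k$ always. If $g^i_k=0$, all three vectors vanish.

Define

$$\Lambda^i_t=2\Big(\sum_{j<i}\|\Pi_{t+1}z_t^j\|\Big)^2,\qquad\lambda_t^i=\mathbb E\Lambda_t^i .$$

Subspaces of level $d+1$ equal $\mathbb R^d$, so $g^{d+1}=0$. Summing (5) over the levels at time $k$ gives

$$\mathbb E\|\Pi_{k+1}x_k\|^2\le\lambda_k^{d+1}. \tag{6}$$

**Step 3: An energy inequality.** For all $0\le t\le k$ and $i\le d$,

$$\|g^i_{t+1}\|^2+\|\Pi_{t+1}g_t^i\|^2\le\|g_t^i\|^2+\Lambda_t^i . \tag{7}$$

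If $t$ and $t+1$ do not lie in a common run of level $i$, then $g^i_{t+1}=0$ and (7) is immediate. Otherwise, $z=x_t-g^i_t$ lies in the subspace of that run, and

$$\|g_{t+1}^i\|^2\le\|x_{t+1}-z\|^2=\|(I-\Pi_{t+1})g^i_t\|^2+\|\Pi_{t+1}z\|^2 .$$

Runs are nested, so (5) applies at all levels below $i$. It gives $\|\Pi_{t+1}z\|^2\le\Lambda_t^i$, proving (7).

**Step 4: The cost of one level.** Fix $i\le d$ and $s\le k$. The vector $z_s^i$ is either zero or was recorded at a time $t\le s$. By Lemma B.1,

$$\mathbb E\|\Pi_{s+1}z_s^i\|^2\le\sum_{t\le s}\mathbb E\big[\mathbf 1\{\text{record at }t\}\|\Pi_{s+1}g^i_t\|^2\big]=\sum_{t\le s}\mathbb E\big[\mathbf 1\{\text{record at }t\}\|\Pi_{t+1}g^i_t\|^2\big].$$

The processes $g^i$ and $\Lambda^i$ depend only on $\tau$ and the auxiliary variables of lower levels. We may therefore hold them fixed while averaging over the variables of level $i$.

First average over the $\sigma^i_a$. Each time $t$ in a segment $[a,b]$ is a recording time with probability $1/(n-a)\le1/(n-t)$. Telescoping (7) over each segment, truncated at $s$, yields

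$$\mathbb E\|\Pi_{s+1}z_s^i\|^2\le\sum_{t\le s}\frac{\mathbb E\big[\mathbf 1\{\text{alarm at }t\}\|g_t^i\|^2\big]+\lambda_t^i}{n-t}.$$

Next average over $\theta_i$. An alarm at $t\ge1$ requires $g^i_t\ne0$ and $u:=\|g^i_{t-1}\|^2/\|g^i_t\|^2<1$. Its probability is then $\min(1,-\log_2u)\le2(1-u)$. This inequality is trivial for $u\le1/2$ and follows from convexity on $[1/2,1]$. By (7), the alarm term at $t\geq 1$ is at most $2\lambda^i_{t-1}$. At $t=0$, it is at most $\mathbf 1\{i=1\}$.

Using $1/(n-t)\le2/(n-t+1)$, we conclude that

$$\mathbb E\|\Pi_{s+1}z_s^i\|^2\le\frac{\mathbf 1\{i=1\}}n+5\sum_{t\le s}\frac{\lambda_t^i}{n-t}. \tag{8}$$

**Step 5: Solving the recursion.** We have $\lambda^i=0$ at level $i=1$, so (8) gives $\lambda^i_s\le2/n$ at level $i=2$. For $i\ge2$, combine (8) with $\Lambda_s^{i+1}\le2\Lambda^i_s+4\|\Pi_{s+1}z^i_s\|^2$ to get

$$\lambda^{i+1}\le22(I+J)\lambda^i\ \text{ entrywise},\qquad (J\lambda)_s=\sum_{t<s}\frac{\lambda_t}{n-t}.$$

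Since $\sum_{t<k}1/(n-t)\le\ln n$, we have $(J^l\mathbf 1)_k\le(\ln n)^l/l!$. By (6),

$$W(k,d)\le\frac{2\cdot22^N}n\sum_{l=0}^N\binom Nl\frac{(\ln n)^l}{l!}\le\frac{2\cdot44^N}n\Big(\frac{\ln n}N\Big)^N\sum_{l=0}^N\frac{N^l}{l!}.$$

The second inequality uses $N\le\ln n$. The last sum is at most $e^N$, and $44e<120$. ∎

## Appendix D. Proofs of the Exact Rates (Sections 4.2 and 6)

**Recall Theorems 2 and 5.** The worst-case normalized loss is $V_k$, both for regression and for projections onto convex sets.

### D.1 The Weights

Set $\omega_k=1$, and define

$$\omega_{j-1}=\frac{(2j)^2}{(2j-1)(2j+1)}\,\omega_j\quad(1\le j\le k),\qquad p_j=\frac{2j}{2j+1}\,\omega_j\quad(0\le j\le k).$$

For $j\ge1$, we have $p_j/\omega_{j-1}=(2j-1)/(2j)$. It follows that

$$p_{j-1}=p_j\Big(1-\frac1{(2j-1)^2}\Big),\qquad\omega_j=2p_j-\frac{p_j^2}{\omega_{j-1}}. \tag{9}$$

In particular, $0=p_0<p_1<\dots<p_k<1$, and $\omega_j>1$ for $j<k$. We claim that

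$$\omega_0\prod_{j=1}^kp_j^2=V_k. \tag{10}$$

Both sides are $1$ when $k=0$. Raising the horizon from $k-1$ to $k$ multiplies $\omega_0,p_1,\dots,p_{k-1}$ by $\phi=\frac{(2k)^2}{(2k-1)(2k+1)}$ and adds the factor $p_k^2$. The left side is thus multiplied by $\phi^{2k-1}\big(\frac{2k}{2k+1}\big)^2$, which is the $k$th factor of $V_k$.

To estimate $V_k$, put $u=1/(2k)$. Then

$$\ln\frac{V_{k-1}}{V_k}=\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}u=\sum_{i\ge1}\frac{u^{2i-1}}{i(2i-1)}\in[u,\,u+u^2].$$

Since $\sum_{j\le k}1/j\ge\ln k+0.577$, we get $V_k\le e^{-0.2885}/\sqrt k<3/(4\sqrt k)$. For $k\ge2$, we have $u+u^2\le\frac12\ln\frac k{k-1}$. Hence $\sqrt kV_k$ is nondecreasing, and is at least $V_1=16/27$.

### D.2 Upper Bound

We prove the bound of Theorem 5. It implies that of Theorem 2, because $\|X_mx\|\le\operatorname{dist}(x,\ker X_m)$.

Translate the sets by $-w_\star$, and write $\delta_t(z)=\operatorname{dist}(z,C_{\tau(t+1)})$. Let $r=\delta_t(x_t)$. For every $z$,

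$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-r^2+2r\,\delta_t(z). \tag{11}$$

To see this, let $\bar z$ be the projection of $z$ onto $C_{\tau(t+1)}$. Then $\langle x_t-x_{t+1},x_{t+1}-\bar z\rangle\ge0$, so $\langle x_t-x_{t+1},x_{t+1}-z\rangle\ge-r\delta_t(z)$. Expanding $\|x_t-z\|^2$ gives (11).

Let $b_j=1/(\omega_j-1)$ for $j<k$, and let $b_k=0$. Define

$$z_0=0,\qquad z_{t+1}=p_{k-t}z_t+(1-p_{k-t})x_t,\qquad\Phi_t=\mathbb E\big[\|x_t-z_t\|^2+b_{k-t}\,\delta_t(z_t)^2\big].$$

Fix $t<k$. Write $j=k-t$, $p=p_j$, $u=\delta_t(z_t)$ and $v=r-u$. By convexity, $\delta_t(z_{t+1})\le\zeta:=u+(1-p)v$. Also, $r-\zeta=pv$ and $x_t-z_{t+1}=p(x_t-z_t)$. Hence (11) gives

$$\|x_{t+1}-z_{t+1}\|^2+b_{j-1}\delta_t(z_{t+1})^2\le p^2\|x_t-z_t\|^2-p^2v^2+(1+b_{j-1})\zeta^2 . \tag{12}$$

By Cauchy–Schwarz and (9),

$$\zeta^2\le\big(\omega_j-1+(1-p)^2\big)(b_ju^2+v^2)=\frac{p^2}{1+b_{j-1}}(b_ju^2+v^2).$$

This also holds for $j=k$, where $u=0$ and $\omega_k=1$. So the right side of (12) is at most $p^2(\|x_t-z_t\|^2+b_ju^2)$.

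The point $z_{t+1}$ depends only on $\tau(1),\dots,\tau(t)$. By Lemma B.1, the left side of (12) therefore has expectation $\Phi_{t+1}$. Thus $\Phi_{t+1}\le p_{k-t}^2\Phi_t$.

Finally, $\delta_k(x_k)\le\|x_k-z_k\|+\delta_k(z_k)$. By Cauchy–Schwarz and (10),

$$\mathbb E\,\delta_k(x_k)^2\le(1+1/b_0)\Phi_k=\omega_0\Phi_k\le V_k\|x_0\|^2 .\qquad∎$$

### D.3 Lower Bound

Apply Reduction 1 with $\eta=1$ and $q_t=1-p_{n-t}$. Then $q_1=1/(2k+1)$ and $q_n=1$, so dimension $k+1$ suffices. For $j=n-t\ge1$, equations (2) and (9) give

$$\frac{r_{t+1}}{r_t}=p_j+\sqrt{p_j(p_j-p_{j-1})}=\frac{2j}{2j-1}\,p_j .$$

Consequently,

$$r_n^2=\frac1{2k+1}\prod_{j=1}^k\Big(\frac{2j}{2j-1}\Big)^2p_j^2=\omega_0\prod_{j=1}^kp_j^2=V_k .$$

Letting $\varepsilon\to0$ proves Theorem 2.

All the residuals $r_t$ are positive, and they remain so after sufficiently fine rounding. Replacing each hyperplane by the halfspace $\{x:\langle a,x\rangle\le0\}$ therefore changes neither the iterates nor the final distance. Since $x=w+u_0$ and $\langle a,u_0\rangle=\sqrt{q_1}$, this halfspace is

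$$\{w:\langle-a/\sqrt{q_1},\,w\rangle\ge1\}.$$

It is the margin set of one positive example of norm $1/\sqrt{q_1}$. This proves Theorem 5. ∎

## Appendix E. Proofs for Section 4.3: Few Tasks in Logarithmic Dimension

**The block.** Fix an integer $M>64^2$. Use the random frame construction with length $M$, step size $1$, and the profile of Lemma B.3 with $\epsilon=0$. Every step adds a nonzero multiple of a new frame vector, so $\bar x_0,\dots,\bar x_{M-1}$ is a basis of $U_{M-1}$. The squared distance of $\bar x_M$ from this space is

$$(1-q_M)r_M^2\ge\frac34\cdot\frac1{4M}\sqrt{\frac{M+1}2}>\frac1{8\sqrt M}.$$

Distance to a span is continuous at linearly independent tuples. By bounded convergence, sufficiently fine rounding gives a block of width $M$ with $\rho\ge\gamma\ge1/(8\sqrt M)$. Its number of distinct rows depends only on $M$.

**The schedule.** Let $Q=8M$, $n\ge Q$ and $L=\lfloor\log_Qn\rfloor$. For integers $s\ge2M$ and $0\le s'\le s/(4M)$,

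$$\Pr(s_i=s'\mid s_{i-1}=s)=\frac{\binom{s-s'-1}{M-1}}{\binom sM}=\frac Ms\prod_{l=1}^{M-1}\Big(1-\frac{s'}{s-l}\Big)\ge\frac M{2s},$$

because each factor in the product is at least $1-1/(2M)$.

For $0\le i<L$, let $I_i=[n/(2Q^i),\,n/Q^i]$. This interval contains at least $n/(4Q^i)$ integers, all at least $4M$. The displayed bound applies to $s\in I_{i-1}$ and $s'\in I_i$. From any point of $I_{i-1}$, the probability of moving into $I_i$ is thus at least

$$\frac n{4Q^i}\cdot\frac{MQ^{i-1}}{2n}=\frac1{64}.$$

From $s\in I_{L-1}$, the probability of moving to $0$ is $M/s\ge MQ^{L-1}/n$. Since $s_0\in I_0$, we obtain

$$P\ge64^{-(L-1)}\,\frac{MQ^{L-1}}n\ge\frac{(M/8)^L}n .$$

**Conclusion.** Lemma B.4, applied to $L$ copies of the block, gives $d,T=O_M(\ln k)$ and

$$\ell(k)\ge\frac1n\Big(\frac{\sqrt M}{64}\Big)^L\ge\frac{64}{\sqrt M}\,n^{-1+\nu},\qquad\nu=\frac{\ln(\sqrt M/64)}{\ln(8M)} .$$

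We may assume $\varepsilon<1/2$. Choose $M$ with $\nu>1/2-\varepsilon/2$. By Lemma B.2, unseen tasks contribute only $O_M(\ln k/k)$. This proves the first claim of Theorem 3.

The function $W(k,d)$ is nondecreasing in $d$. If $d_k/\log k\to\infty$, the first claim and Theorem 2 give $W(k,d_k)=k^{-1/2+o(1)}$. If $d_k=o(\log k)$, both bounds of Theorem 1 are $k^{-1+o(1)}$.

If $d_k\neq o(\log k)$, there is $\delta\in(0,1/16]$ such that $d_k-1\ge N:=\lfloor\delta\ln n\rfloor$ infinitely often. Along that subsequence, Theorem 1 gives $W(k,d_k)\ge2^N/n$, which is not $k^{-1+o(1)}$. ∎

## Appendix F. Proofs of Last-Iterate SGD Bounds (Section 5)

By rescaling, assume $\beta=1$ and $\|x_0\|=1$.

**Upper bounds.** Put $\kappa=4\eta/(2-\eta)$, $b_j=1+\kappa j$ and $p_j=1-\eta/b_j$. Since $\kappa\ge2\eta$, we have $p_j\in(0,1)$ for $j\ge1$. Define $z_t$ and $\Phi_t$ as in Appendix D.2, with these weights and with $\delta_t(z)=\|X_{\tau(t+1)}z\|$.

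Fix $t<k$ and $j=k-t$. Write $X=X_{\tau(t+1)}$, $g=Xx_t$ and $h=Xz_{t+1}$. Expanding the update and using $\|X^\top g\|\le\|g\|$,

$$\|x_{t+1}-z_{t+1}\|^2\le p_j^2\|x_t-z_t\|^2-\eta(2-\eta)\|g\|^2+2\eta\langle g,h\rangle .$$

Young's inequality gives $4\eta\langle g,h\rangle\le\eta(2-\eta)\|g\|^2+\kappa\|h\|^2$. Hence

$$\begin{aligned}\|x_{t+1}-z_{t+1}\|^2+b_{j-1}\|h\|^2&\le p_j^2\|x_t-z_t\|^2+b_j\|h\|^2-2\eta\langle g,h\rangle\\&\le p_j^2\|x_t-z_t\|^2+b_j\|h-(\eta/b_j)g\|^2\\&=p_j^2\big(\|x_t-z_t\|^2+b_j\|Xz_t\|^2\big).\end{aligned}$$

By Lemma B.1, $\Phi_{t+1}\le p_{k-t}^2\Phi_t$. Also $\ell_\eta(k)\le2\Phi_k$, because $b_0=1$. For every $j\ge0$,

$$\prod_{i=1}^jp_i^2\le\exp\Big(-2\eta\int_1^{j+1}\frac{du}{1+\kappa u}\Big)=\Big(1+\frac{\kappa j}{1+\kappa}\Big)^{-(1-\eta/2)}\le2(1+\eta j)^{-(1-\eta/2)},$$

where we used $\kappa/(1+\kappa)\ge\eta/2$. Since $\Phi_0=1$, this proves the first upper bound.

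For (3), start the same recursion at time $s$ from $z_s=x_s$. With $j=k-s$, the initial potential is $b_j\ell_\eta(s)\le\frac4{2-\eta}(1+\eta j)\ell_\eta(s)$. The product estimate now gives (3).

**Lower bounds.** Use Lemma B.3 with $\epsilon=1/(4(1+\eta k))$. Then $q_1>\epsilon$ and $(1-2\eta\epsilon)^k\ge1/2$. Also $(k+2)/2\ge(1+\eta k)/4$. Therefore

$$r_n^2>\frac\epsilon4\Big(\frac{1+\eta k}4\Big)^{\eta/2}\ge\frac1{64}(1+\eta k)^{-(1-\eta/2)} .$$

The first inequality is strict, so Reduction 1 gives a finite instance with at least the claimed loss.

Finally, telescoping $\|x_{t+1}\|^2\le\|x_t\|^2-\eta(2-\eta)\|X_{\tau(t+1)}x_t\|^2$ gives $\sum_{s\le k}\ell_\eta(s)\le1/(\eta(2-\eta))$. On our instance, the ratio of the last loss to the average loss is therefore $\Omega_\eta(k^{\eta/2})$. ∎

## Appendix G. Supplementary Material for the Discussion (Section 7)

**Proof of Proposition 6.** Take $x_0=e_1$ and the rows $A=(e_1-e_2)/\sqrt2$, $B=e_2$ and $C=e_3$. Play $A$ at a uniformly random time $J\in[n]$. Before $J$, choose between $B$ and $C$ by independent fair coins. After $J$, let one further fair coin choose $B$ or $C$ for all remaining slots.

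This is a martingale ordering:

- If the first $s$ tasks do not include $A$, every later slot holds $A$ with probability $1/(n-s)$, and holds $B$ and $C$ with equal probabilities.
- If the history ends with $A$, every later slot holds $B$ or $C$ with probability $1/2$ each.
- If the history continues past $A$, all later slots hold the same known task.

Suppose $J\le k$ and the last coin chooses $C$. Then $x_k=(e_1+e_2)/2$, and each earlier occurrence of $B$ has loss $1/4$. Given $J$, there are $(J-1)/2$ such occurrences in expectation. The average loss on past tasks is therefore at least

$$\frac12\cdot\frac14\cdot\frac1{k(k+1)}\sum_{J=1}^k\frac{J-1}2=\frac{k-1}{32(k+1)}.\qquad∎$$
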